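\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\diag}{diag}

\title{Symmetric factorization of low-rank updates:\\
a short proof from the Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Ambikasaran, O'Neil and Singh for
factoring a symmetric positive-definite matrix $I+UKU^T$ as $WW^T$, with
$W=I+UXU^T$. Whether a given $X$ works depends on $U$ only through the Gram
matrix $U^TU$. The tall matrix $U$ can therefore be exchanged for a square
matrix with the same Gram matrix, and for that matrix the formula is true by
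definition. No matrix equation has to be solved or verified, and no
orthonormal basis is introduced. The same exchange gives the inverse of $W$
and shows that the formula produces every factor of this form. For
completeness, we also deduce the $\cO(n\log^2 n)$ factorization of
hierarchical off-diagonal low-rank matrices.
\end{abstract}

\noindent\textbf{Key words.} Symmetric factorization, Low-rank update, Gram
matrix, Hierarchical matrix.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A23, 15A15, 15A09

\section{Introduction}

This article concerns the factorization $A=WW^T$ of a symmetric
positive-definite (SPD) matrix that differs from the identity by a matrix of
low rank. Such a factor turns independent standard normal variables into a
Gaussian vector with covariance $A$. Ambikasaran, O'Neil and Singh
\cite[Theorem~3.1]{AOS} showed that, for $A=I+UKU^T$ with
$U\in\bbR^{n\times p}$, one may take
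\[
W=I+UXU^T,\qquad X=L^{-T}(M-I)L^{-1},
\]
where $L$ and $M$ are $p\times p$ matrices with $LL^T=U^TU$ and
$MM^T=I+L^TKL$. Using this formula repeatedly, they factor a hierarchical
off-diagonal low-rank (HODLR) matrix in $\cO(n\log^2n)$ operations.

The proof in \cite{AOS} rests on two lemmas. The first shows that $M$ exists,
by comparing quadratic forms. The second substitutes the expression for $X$
into the quadratic equation $X+X^T+XU^TUX^T=K$ and simplifies the result. An
expansion of $WW^T$ then completes the proof.

The shortest earlier argument known to us passes to an orthonormal basis.
This form of the factorization is stated in
\cite[Remark~3.4 and Algorithm~2]{AOS}, and versions of it are used by Xing,
Huang and Chow \cite[eq.~(9)]{XHC} and by Zhang, Carpenter, Gelman and Vehtari
\cite[Section~2.5]{ZCGV}. To obtain the formula in this way, one introduces
$Q=UL^{-T}$, checks that $Q^TQ=I$, and rewrites both $UKU^T$ and $UXU^T$ in
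terms of $Q$. One then either splits off the orthogonal complement of the
range of $Q$, or multiplies out and cancels the cross terms in
$(M-I)+(M-I)^T+(M-I)(M-I)^T$. There are also formulas for functions of a
low-rank update, and for its principal square root in particular; see Higham
\cite[Theorem~1.35]{Higham} and Fasi, Higham and Liu \cite{FHL}. These do not
cover a general factor $M$, such as the Cholesky factor.

The proof below keeps the expansion of $WW^T$ from \cite{AOS} and adds one
observation: \emph{the same expansion holds with $L^T$ in place of $U$}. After
this exchange $W$ becomes $M$ and $A$ becomes $I+L^TKL$, so the assertion
becomes the definition of $M$. This removes the second lemma of \cite{AOS}
without the change of basis. The first lemma is replaced by a single
congruence, which is the matrix form of the comparison made there.
Table~\ref{tab} sets the three proofs side by side.

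That the Gram matrix governs such identities is a familiar idea. For example,
the case $K=0$ of the quadratic equation above is, up to sign, the
orthogonality condition of Sun and Bischof \cite{SB}. We have not seen the
exchange of $U$ for $L^T$ used to prove the formula, and it is the only
contribution claimed here. The formula and the algorithms are due to
\cite{AOS}.

\begin{table}[ht]
\centering\small
\caption{What each proof needs in order to obtain $WW^T=A$ once $M$ exists.}
\label{tab}
\smallskip
\begin{tabular}{|l|p{0.30\textwidth}|p{0.40\textwidth}|}
\hline
Proof & Preparation & Verification\\
\hline
Original \cite{AOS} & Expand $WW^T$ &
Substitute $X$ into a quadratic equation, expand again, and cancel\\
\hline
Orthonormal basis & Form $Q$, check $Q^TQ=I$, rewrite $A$ and $W$ &
Split off the orthogonal complement, or expand and cancel\\
\hline
This article & Expand $WW^T$ & Read the expansion with $L^T$ in place of $U$\\
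\hline
\end{tabular}
\end{table}

Section~\ref{sec-lowrank} states and proves the theorem and records its
consequences. Section~\ref{sec-hodlr} derives the HODLR factorization, and
Section~\ref{sec-conclusion} concludes.

\section{Symmetric factorization of a low-rank update}
\label{sec-lowrank}

All matrices are real, and $I$ is an identity matrix of the appropriate size.
Costs count exact arithmetic operations and scalar square roots.

\subsection{Standard facts}
An SPD matrix has a Cholesky factorization. If $B$ is SPD and $S$ has
independent columns, then $S^TBS$ is SPD. The proof of the main theorem needs
nothing else. For determinants we also use Sylvester's identity
$\det(I+PR)=\det(I+RP)$, valid for $P\in\bbR^{n\times p}$ and
$R\in\bbR^{p\times n}$.

\subsection{The factorization formula}

\begin{theorem}[Ambikasaran, O'Neil and Singh]
\label{thm-main}
Let $U\in\bbR^{n\times p}$ have rank $p$, let $K\in\bbR^{p\times p}$, and
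suppose that $I+UKU^T$ is SPD. Let $L\in\bbR^{p\times p}$ be any matrix with
$LL^T=U^TU$. Then $L$ is invertible, and there exists $M\in\bbR^{p\times p}$
with
\begin{equation}\label{eq-M}
MM^T=I+L^TKL.
\end{equation}
For every such $M$, the matrix $X=L^{-T}(M-I)L^{-1}$ satisfies
\begin{equation}\label{eq-main}
(I+UXU^T)(I+UXU^T)^T=I+UKU^T.
\end{equation}
\end{theorem}

\begin{proof}
The Gram matrix $G=U^TU=LL^T$ is invertible, hence so is $L$. The identity
\[
L(I+L^TKL)L^T=G+GKG=U^T(I+UKU^T)U
\]
shows that $I+L^TKL$ is SPD, so $M$ exists.

For every matrix $V$ with $V^TV=G$, multiplying out gives
\begin{equation}\label{eq-key}
(I+VXV^T)(I+VXV^T)^T=I+VZV^T,\qquad Z=X+X^T+XGX^T,
\end{equation}
and $Z$ does not depend on $V$. Take $V=L^T$. Since $I+L^TXL=M$,
equation~\eqref{eq-key} reads $MM^T=I+L^TZL$, so $Z=K$ by \eqref{eq-M}. Now
take $V=U$.
\end{proof}

\begin{remark}\label{rem-rank}
The statement in \cite{AOS} also assumes that $K$ has rank $p$; the proof does
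not use this. Dependent columns in $U$ are therefore harmless. Gaussian
elimination writes $U=U_0E$, where $U_0$ has independent columns, and the
theorem applies to $U_0$ and $EKE^T$. (If $U=0$, the factor is $I$.)
\end{remark}

\begin{remark}
The argument is reversible. If any matrix $X$ satisfies \eqref{eq-main}, then
\eqref{eq-key} with $V=U$ gives $Z=K$, because $U$ has a left inverse. With
$V=L^T$ it then shows that $M=I+L^TXL$ satisfies \eqref{eq-M}. Thus, for a
fixed $L$, the formula is a bijection between the solutions of \eqref{eq-M}
and those of \eqref{eq-main}. A symmetric $M$ gives a symmetric $X$, and hence
a square root of $I+UKU^T$.
\end{remark}

We record two corollaries for use in the next section.

\begin{corollary}\label{cor-inv}
In the setting of Theorem~\ref{thm-main}, put $Y=L^{-T}(M^{-1}-I)L^{-1}$. Then
\[
(I+UXU^T)^{-1}=I+UYU^T,\qquad \det(I+UXU^T)=\det M.
\]
\end{corollary}

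\begin{proof}
The matrix $M$ is invertible because $MM^T$ is SPD. Whenever $V^TV=G$,
\[
(I+VXV^T)(I+VYV^T)=I+V(X+Y+XGY)V^T.
\]
For $V=L^T$ the left side is $MM^{-1}=I$, so $X+Y+XGY=0$. Now take $V=U$. By
Sylvester's identity, $\det(I+UXU^T)=\det(I+XG)=\det(I+L^TXL)=\det M$.
\end{proof}

Choose $L$ and $M$ to be Cholesky factors, as one may in
\cite[Algorithm~1]{AOS}. Forming $G$ costs $\cO(p^2n)$, as does the
elimination in Remark~\ref{rem-rank} when $p\le n$. The matrices $L$, $M$, $X$
and $Y$ then cost $\cO(p^3)$. Afterwards the factor, its inverse, and their
transposes can each be applied to a vector in $\cO(pn)$ operations.

\begin{corollary}[cf.\ {\cite[Corollary~3.7]{AOS}}]\label{cor-update}
Let $D\in\bbR^{n\times n}$ be invertible, let $U\in\bbR^{n\times p}$ with
$p\le n$, and let $A=DD^T+UKU^T$ be SPD. Then $A=(DF)(DF)^T$, where $F-I$ has
rank at most $p$. The matrices $F$ and $F^{-1}$ are obtained, as low-rank
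updates of $I$, from $p$ solves with $D$ and $\cO(p^2n)$ further operations.
\end{corollary}

\begin{proof}
Put $\tilde U=D^{-1}U$. Apply Theorem~\ref{thm-main}, Remark~\ref{rem-rank}
and Corollary~\ref{cor-inv} to the SPD matrix
$D^{-1}AD^{-T}=I+\tilde UK\tilde U^T$.
\end{proof}

\section{Symmetric factorization of HODLR matrices}
\label{sec-hodlr}

This section restates the algorithm of \cite[Section~4]{AOS} as an induction,
so that the hierarchical result is also proved in full.

\subsection{HODLR matrices}
Fix a rank $p$ and a leaf size $m$ with $2p\le m\le4p$, and let $n=2^\kappa m$.
A symmetric HODLR matrix with $0$ levels is any symmetric $m\times m$ matrix.
One with $\kappa\ge1$ levels is an $n\times n$ matrix given in the form
\begin{equation}\label{eq-hodlr}
A=\begin{bmatrix}B_1&U_1CU_2^T\\U_2C^TU_1^T&B_2\end{bmatrix},
\qquad U_1,U_2\in\bbR^{(n/2)\times p},\quad C\in\bbR^{p\times p},
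\end{equation}
where $B_1$ and $B_2$ are symmetric HODLR matrices with $\kappa-1$ levels.

\subsection{The factorization and its cost}

\begin{theorem}[\cite{AOS}]\label{thm-hodlr}
An SPD HODLR matrix with $\kappa$ levels can be factored as
\[
A=WW^T,\qquad W=A_\kappa A_{\kappa-1}\cdots A_0,
\]
in $\cO(p^2n(\kappa+1)^2)$ operations. Here $A_k$ is block diagonal with $2^k$
blocks of equal size. The blocks of $A_\kappa$ are Cholesky factors, and for
$k<\kappa$ each block of $A_k$ is the identity plus a matrix of rank at most
$2p$. Given the factorization, $W$, $W^{-1}$ and their transposes can be
applied to a vector in $\cO(pn(\kappa+1))$ operations, and $\det A$ can be
found in $\cO(n)$ operations.
\end{theorem}

\begin{proof}
We argue by induction on $\kappa$.

\smallskip\noindent\textsc{Step 1: leaves.}
For $\kappa=0$, take the Cholesky factor of $A$, at cost
$\cO(m^3)=\cO(p^2m)$.

\smallskip\noindent\textsc{Step 2: diagonal blocks.}
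For $\kappa\ge1$, the blocks $B_1,B_2$ in \eqref{eq-hodlr} are SPD. Factor
them as $B_i=W_iW_i^T$ by induction, and put $D=\diag(W_1,W_2)$. Pairing the
corresponding factors of $W_1$ and $W_2$ writes $D$ as a product
$A_\kappa\cdots A_1$ of the required kind.

\smallskip\noindent\textsc{Step 3: off-diagonal blocks.}
We have
\[
A=DD^T+
\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix}
\begin{bmatrix}0&C\\C^T&0\end{bmatrix}
\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix}^T.
\]
Corollary~\ref{cor-update}, with $2p$ in place of $p$, supplies the last
factor $A_0=F$ and its inverse.

\smallskip\noindent\textsc{Step 4: cost.}
Each $A_k$, its inverse, and their transposes can be applied block by block in
$\cO(pn)$ operations. This gives the cost of applying $W$, $W^{-1}$ and their
transposes. It also shows that Step~3, with its $2p$ solves with $D$, costs
$\cO(p^2n\kappa)$. Hence, for an absolute constant $c$, the factorization cost
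$t_\kappa$ satisfies
\[
t_0\le cp^2m,\qquad t_\kappa\le2t_{\kappa-1}+cp^2\,2^\kappa m\,\kappa .
\]
Dividing by $2^\kappa$ and summing gives
$t_\kappa\le cp^2n\,(1+\kappa(\kappa+1)/2)$. Finally, by
Corollary~\ref{cor-inv}, $\det W$ is the product of the diagonal entries of
the leaf factors and of the triangular matrices $M$. There are at most
$n+2p(2^\kappa-1)\le2n$ such entries, and $\det A=(\det W)^2$.
\end{proof}

Since $\kappa\le\log_2n$, for fixed $p$ the factorization costs
$\cO(n\log^2n)$, and each product or solve costs $\cO(n\log n)$.

\section{Conclusion}
\label{sec-conclusion}

The factorization formula of \cite{AOS} follows from one congruence and one
expansion, the latter read first for $L^T$ and then for $U$. The argument also
accounts for the shape of the formula: $X$ is the matrix for which $I+L^TXL$
equals the small factor $M$. The inverse of the factor comes from the same
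exchange, and the HODLR factorization follows by induction on the number of
levels.

\end{document}
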